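# How Many Passes Can a Warm Start Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

A warm start works on a prefix of a shuffled dataset in order to compute fewer gradients of the whole. We determine how many it can save when the prefix may be used at any time, for free, and the other examples are seen only through the full batch. Suppose the losses are smooth and convex, the condition number is $\kappa$, and the prefix holds $s\le\kappa$ examples and at most half of the data. In the worst case over all dimensions, relative error $\epsilon\le 1/64$ takes

$$\Theta\Big(\min\Big\{\sqrt\kappa\,\ln\tfrac1\epsilon,\ \tfrac{\kappa}{s}\ln^2\tfrac1\epsilon\Big\}\Big)$$

full gradients. The lower bound holds for all randomized algorithms, so the $\sqrt{\kappa/s}$ rate of statistical preconditioning has no dimension-free version. For quadratic losses in dimension $d\ge \mathrm{poly}(\kappa,\ln\frac1\epsilon)$, the tight bound has a third term, $\sqrt{(\kappa/s)\ln d}\,\ln\frac1\epsilon$, in the minimum. We also show that, for large $\kappa$ and exponentially large $d$, mini-batches of size $b$ fixed by one shuffle are slower than fresh ones by a factor of order $\sqrt b$, when $b^2$ is at most the number of examples.

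## 1 Regularized Problems with a Prefix in Memory

Let $L_1,\dots,L_m:\mathbf R^d\to\mathbf R$ be convex losses with $H$-Lipschitz gradients, listed in uniformly random order. Given $\lambda>0$ and $S\subseteq\{1\dots m\}$, write

$$f_S(w)=\frac\lambda2\|w\|^2+\frac1{|S|}\sum_{i\in S}L_i(w). \tag{1}$$

Let $f=f_{1\dots m}$, let $w^*$ be its minimizer, and let $\kappa=H/\lambda$. We measure the relative error

$$\operatorname{err}(w)=\frac{f(w)-f(w^*)}{f(0)-f(w^*)}. \tag{2}$$

Dividing by $\lambda$, we assume from now on that $\lambda=1$ and $H=\kappa$.

Zinkevich [15] analyzes gradient descent on the prefixes $f_{1\dots m'}$, doubling $m'$ until it reaches $m$. Mokhtari and Ribeiro [7] accelerate this scheme. In both, a short prefix is abandoned once it has supplied a starting point. One could instead keep it in memory and return to it between passes, to estimate curvature or take extra steps. The following definition allows every such use.

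An **$(s,T)$-warm start method** is a randomized algorithm that is given $L_1,\dots,L_s$ in full, has unlimited computation, and requests $f(w)$ and $\nabla f(w)$ at no more than $T$ adaptively chosen points. Each request is a *pass*. Any method whose batches are prefixes of lengths $m,m/2,m/4,\dots$, visited in any order and with any update rule, is of this form with $s=m/2$.

Two rates are known, up to logarithmic factors. Accelerated variance reduction, which spends each sampled example once, needs about $\kappa/s$ passes (see [5, 6]). Reusing the sample as a preconditioner [12, 4] gives about $\sqrt{\kappa/s}$ passes on quadratics. Jin, Karmarkar, Sidford and Wang [5] study essentially the model above and obtain the second rate for general smooth convex losses.

The closest lower bounds we know are for distributed methods with span restrictions [2, 6], where every machine may solve local problems. For randomly partitioned data, [6] gives about $\sqrt{\kappa/s}$ rounds. This suggests that $\sqrt{\kappa/s}$ is the true rate and that its dependence on the dimension comes only from the analysis. We ask:

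> If unlimited work on the first $s$ examples is free, how many passes over the dataset remain necessary?

We answer this up to constant factors, and the dimension matters. A direction of curvature $\kappa x$ can be carried by a fraction $x$ of the examples, in which case the prefix misses it with probability about $e^{-sx}$. The steep directions that are missed hold an exponentially small share of the initial error. However, a method that takes long steps as if they were absent amplifies them exponentially. The following lemma quantifies the conflict.

**Lemma 1** *Let $n\ge1$ be an integer, $a>0$ and $\gamma\ge0$. There are at most $n+2$ nodes $x_t\in[0,a]$, with positive weights $\nu_t$ summing to one, such that every real polynomial $P$ of degree at most $n$ with $P(-1/\kappa)=1$ satisfies*

$$\sum_t\nu_t\,e^{-\gamma x_t}P(x_t)^2\ \ge\ \Big(1+\frac2{\sqrt{\kappa a}}\Big)^{-(4n+\gamma a)}. \tag{3}$$

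Appendix A proves this. The factor $e^{-\gamma x}$ is thus worth at most $\gamma a/4$ additional degrees. With $\gamma\approx s$, a method making $T\le s$ passes faces curvature $\kappa T/s$, as if it had only $s/T$ examples per pass.

Algorithm 1 divides the prefix among the passes in this way. It is the MiG method of Zhou, Shang and Cheng [14], a relative of Katyusha [1], with parameters chosen for an arbitrary epoch length. Here $\bar L=\frac1m\sum_iL_i$.

**Algorithm 1** Accelerated Variance Reduction with $h$ Draws per Pass

```
Input: passes T, draws per pass h.
r ← √(h/(2κ)),  θ ← r/(1+r),  η ← r/h,  w ← 0,  z ← 0.
repeat T times
    Compute ∇L̄(w) = ∇f(w) − w.                  {one pass}
    for t = 0 to h−1 do
        y ← θz + (1−θ)w
        Draw an example i uniformly, with replacement.
        g ← ∇L_i(y) − ∇L_i(w) + ∇L̄(w)
        z ← (z − ηg)/(1+η)
        y_t ← θz + (1−θ)w
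    end for
    w ← average of the y_t, with weights proportional to (1+η)^t
return w
```

## 2 Theoretical Analysis of Warm Start Methods

Throughout, $C_0$ is a sufficiently large absolute constant. Probabilities in the theorems are over the shuffle and the algorithm's randomness. For integers $1\le s\le m/2$, $T\ge1$ and $d\ge6$, define

$$k=\min\{s,\ T,\ \ln d\},\qquad \rho=\sqrt{\frac{s}{k\kappa}}. \tag{4}$$

**Theorem 2**

*(a) Suppose $d\ge C_0T^3$. For every $(s,T)$-warm start method there is a dataset of convex quadratic losses, with commuting Hessians, on which its output $\hat w$ satisfies, with probability at least $1/2$,*

$$\operatorname{err}(\hat w)\ge\tfrac18(1+7\rho)^{-5T}.$$

*(b) There is an $(s,T)$-warm start method that, on every dataset of convex quadratic losses, satisfies with probability at least $2/3$*

$$\operatorname{err}(\hat w)\le6(1+\rho/3)^{-T}.$$

*With $k$ replaced by $\min\{s,T\}$, part (b) holds for all smooth convex losses in every dimension.*

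The new part is (a). Part (b) uses known techniques, and we prove it because tightness requires bounds with no hidden logarithms.

**Corollary 3** *Let $1\le s\le\min\{\kappa,m/2\}$, $\epsilon\le1/64$ and $\ell=\ln(1/\epsilon)$. Consider the least $T\ge1$ for which some $(s,T)$-warm start method guarantees error at most $\epsilon$ with probability $2/3$. For convex quadratic losses in dimension $d\ge C_0(\ell\sqrt\kappa)^3$, it is*

$$\Theta\left(\min\left\{\ell\sqrt\kappa,\quad \frac{\kappa\ell^2}{s},\quad \ell\sqrt{\frac{\kappa\ln d}{s}}\right\}\right). \tag{5}$$

*For smooth convex losses, in the worst case over dimensions, it is $\Theta(\min\{\ell\sqrt\kappa,\ \kappa\ell^2/s\})$.*

In particular, in high dimension a prefix of $\sqrt\kappa$ examples saves at most a constant factor over accelerated gradient descent, even at constant accuracy.

We first describe the hard datasets and state three lemmas.

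**The datasets.** Take nodes and weights from Lemma 1, with $a\le1/4$. For each node $t$, create $R$ *cells*, and let $M$ be the total number of cells. Each cell $c$ has its own $D$-dimensional coordinate subspace $E_c$, so we will need $MD\le d$. Write $w_c$ for the component of $w$ in $E_c$. For a cell $c$ belonging to node $t$:

- put $x_c=x_t$ and $\mu_c=\kappa x_t$;
- fix $v_c\in E_c$ with $\frac{1+\mu_c}2\|v_c\|^2=\nu_t/R$;
- independently draw a uniform set $I_c\subseteq\{1\dots m\}$ of size $\lfloor mx_t\rfloor+1$.

Define

$$L_i(w)=\sum_{c:\ i\in I_c}\frac m{|I_c|}\Big(\frac{\mu_c}2\|w_c\|^2-(1+\mu_c)\langle v_c,w_c\rangle\Big). \tag{6}$$

Since $|I_c|\ge mx_c$, each Hessian is diagonal with entries in $[0,\kappa]$. Averaging (6) shows that $w^*=\sum_cv_c$, that $f(0)-f(w^*)=1$, and that

$$\operatorname{err}(w)\ge\sum_c\frac{1+\mu_c}2\|w_c-v_c\|^2. \tag{7}$$

The algorithm receives the rotated losses $L_i(U^\top\cdot)$, where $U$ is a uniformly random orthogonal matrix. We describe its queries and output in the unrotated coordinates.

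The next lemma reduces arbitrary algorithms to polynomials. Such reductions go back to Nemirovski and Yudin [8]. Accounting for randomized queries by additional Gaussian starting vectors is an idea found in [3]. We allow queries to several batches, for use in Appendix C.

**Lemma 4** *Fix the sets $I_c$. Suppose an algorithm is given the first $s\ge0$ losses, adaptively requests one value and gradient of each of $f_{S_1},\dots,f_{S_Q}$, and outputs $\hat w$. Let $D\ge3(Q+1)+5\ln(4M)$. Then the following holds with probability at least $3/4$ over $U$ and the algorithm's randomness.*

*Let $B\subseteq\{s+1\dots m\}$ be any nonempty set such that each $S_q$ either contains $B$ or is disjoint from it, and let $n_B$ count the $S_q$ that contain it. There is a polynomial $P_B$ of degree at most $n_B$, with $P_B(-1/\kappa)=1$, such that*

$$\|\hat w_c-v_c\|^2\ge\tfrac12P_B(x_c)^2\|v_c\|^2\qquad\text{whenever }I_c\subseteq B. \tag{8}$$

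**Proof:** Let $V$ be the sum of the spaces $E_c$ for which $I_c$ misses $\{1\dots s\}$. If $V=\{0\}$, take $P_B=1$. Otherwise, condition on the algorithm's randomness and on the restriction of $U$ to $V^\perp$. This restriction determines the first $s$ rotated losses, and $U$ remains a uniformly random isometry from $V$ onto $UV$.

Sample this isometry as it is needed. Maintain a subspace $W\subseteq V$, initially zero, on which $U$ has been decided.

When the algorithm names its $q$th point, consider the component of that point in $UV\cap(UW)^\perp$. If it is nonzero, its preimage has a uniformly random direction in $V\cap W^\perp$. Generate this direction by projecting a fresh standard Gaussian vector $\xi_q\in V$, and add it to $W$. Draw $\xi_q$ even if it is not needed.

The unrotated query is now determined, and hence so are the value and the unrotated gradient. Add the $V$-component of that gradient to $W$, choosing the image of any new direction uniformly among those available. This determines the answer. Treat the output as point number $Q+1$. By invariance of the uniform measure, this procedure produces the correct distribution.

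For $E_c\subseteq V$, let $\Pi_c$ be the orthogonal projection onto the subspace of $E_c$ perpendicular to $(\xi_1)_c,\dots,(\xi_{Q+1})_c$. Fix the completed run and a set $B$ as in the statement. We claim that, after $j$ answered queries whose batches contain $B$, every $u\in W$ has a polynomial $p$ of degree less than $j$ such that

$$\Pi_cu=(1+\mu_c)\,p(\mu_c)\,\Pi_cv_c\qquad\text{for all $c$ with }I_c\subseteq B. \tag{9}$$

For $j=0$ this means $p=0$.

The property is preserved by linear combinations, and by adjoining $\xi_q$, because $\Pi_c\xi_q=0$. Now suppose a query has $V$-component $u$, and let $I_c\subseteq B$. If $S_q$ misses $B$, the gradient has component $u_c$ in $E_c$. If $S_q$ contains $B$, that component is

$$u_c+\frac m{|S_q|}\big(\mu_cu_c-(1+\mu_c)v_c\big).$$

This replaces $p(\mu)$ by $p(\mu)+\frac m{|S_q|}(\mu p(\mu)-1)$, which proves the claim.

Apply (9) to the $V$-component of the output, and set $P_B(x)=1-(1+\kappa x)p(\kappa x)$. Then

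$$\|\hat w_c-v_c\|\ge\|\Pi_c(\hat w-v_c)\|=|P_B(x_c)|\,\|\Pi_cv_c\|.$$

It remains to bound $\|\Pi_cv_c\|$. The vectors $(\xi_q)_c$ span a uniformly random $(Q+1)$-dimensional subspace of $E_c$. Thus $\|\Pi_cv_c\|^2/\|v_c\|^2$ is distributed as $Y/(X+Y)$, where $X\sim\chi^2_{Q+1}$ and $Y\sim\chi^2_{D-Q-1}$ are independent. We have

$$\Pr(X>Y)\le\mathbf E\,e^{(X-Y)/4}=2^{(Q+1)/2}(3/2)^{-(D-Q-1)/2}\le\frac1{4M}.$$

A union bound over the cells completes the proof. ■

The two upper bounds are proved in Appendix B.

**Lemma 5** *For smooth convex losses, Algorithm 1 satisfies*

$$\mathbf E\operatorname{err}(w)\le2\big(1+\sqrt{h/(2\kappa)}\big)^{-T}.$$

*The bound for $h=1$ also holds if each pass is used to compute $g=\nabla\bar L(y)$ exactly, with no draws.*

**Lemma 6** *For convex quadratic losses and $d\ge6$, given $s$ independent uniform examples in full, $T$ passes suffice to reach error*

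$$4\big(1+\sqrt{s/(24\kappa\ln d)}\big)^{-2T}$$

*with probability at least $2/3$.*

**Proof (of Theorem 2):** For (a), use Lemma 1 with

$$n=T,\qquad a=\frac k{12s},\qquad\gamma=3s.$$

Then $\gamma a=k/4\le\frac14\min\{T,\ln d\}$. Take $R=\lceil16d^{1/4}\ln d\rceil$, and take the least $D$ allowed by Lemma 4 with $Q=T$. Since $T\le d^{1/3}$, we have $M=O(d^{7/12}\ln d)$ and $D=O(d^{1/3})$. Hence $MD\le d$ when $C_0$ is large enough.

Let $B=\{s+1\dots m\}$. Let $\pi_t$ be the probability that a cell of node $t$ has $I_c\subseteq B$, and put $j=\lfloor mx_t\rfloor$. Drawing one element of $I_c$ and then the other $j$ gives

$$\pi_t=\frac{m-s}m\prod_{i=0}^{s-1}\Big(1-\frac j{m-1-i}\Big)\ge\tfrac12(1-2x_t)^s\ge\tfrac12e^{-\gamma x_t}. \tag{10}$$

Here we used $s\le m/2$ and the inequality $1-2x\ge e^{-3x}$ on $[0,1/4]$.

In particular, $\pi_t\ge\frac12d^{-1/4}$. By the Chernoff bound, the probability that fewer than $R\pi_t/2$ cells of node $t$ have $I_c\subseteq B$ is at most $e^{-R\pi_t/8}\le1/d$. There are at most $T+2\le d/4$ nodes. So with probability at least $1/2$, every node has at least $R\pi_t/2$ such cells and the conclusion of Lemma 4 holds. On this event, (7), (8), (10) and Lemma 1 give

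$$\operatorname{err}(\hat w)\ge\frac14\sum_t\nu_t\pi_tP_B(x_t)^2\ge\frac18\big(1+2\sqrt{12}\,\rho\big)^{-(4T+k/4)}\ge\frac18(1+7\rho)^{-5T}. \tag{11}$$

Shuffling does not change the distribution of our random list of losses. By averaging, some fixed dataset therefore satisfies (11) with probability at least $1/2$ over the shuffle and the algorithm's randomness.

For (b), note that the prefix can supply $s$ independent uniform draws, as in [6]. If $j$ distinct examples have been used, then with probability $j/m$ repeat a uniformly chosen one of them. Otherwise take the next example in the list.

If $s\ge T$, run Algorithm 1 with $h=\lfloor s/T\rfloor$. If $s<T$, run its exact-gradient version with $h=1$. In both cases $h\ge s/(2\min\{s,T\})$. Lemma 5 and Markov's inequality give (b) for all smooth convex losses, with $k=\min\{s,T\}$. If $k=\ln d$ and the losses are quadratic, Lemma 6 gives error at most $4(1+\rho/5)^{-2T}\le4(1+\rho/3)^{-T}$. ■

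**Proof (of Corollary 3):** Since $s\le\kappa$, we have $\rho\le1$. The lower bound in Theorem 2 is then at least $\frac18e^{-35T\rho}$, and the upper bound is at most $6e^{-T\rho/4}$. Thus $T\rho\ge8\ell$ is sufficient. For $T\le\ell\sqrt\kappa$ the dimension condition of part (a) holds, and $T\rho\ge\ell/70$ is necessary. Now solve for $T$ in

$$T\rho=\max\left\{\frac T{\sqrt\kappa},\ \sqrt{\frac{Ts}\kappa},\ T\sqrt{\frac s{\kappa\ln d}}\right\}$$

to obtain (5). For general losses, use the last sentence of Theorem 2 for the upper bound, and take $d$ large for the lower bound. ■

The lower bound is already present at the accuracy that doubling is designed for. Put $G_*^2=\frac1m\sum_i\|\nabla L_i(w^*)\|^2$. On the datasets (6),

$$G_*^2=\sum_c\frac m{|I_c|}\|v_c\|^2\le2m\,\big(f(0)-f(w^*)\big).$$

Restoring $\lambda$, an optimization error of $G_*^2/(128\lambda m)$ therefore requires $\operatorname{err}\le1/64$. This target is a constant fraction of the usual scale of estimation error. For $\kappa\ge m$ and large $d$, every method using the prefixes $m,m/2,m/4,\dots$ needs $\Omega(\min\{\sqrt\kappa,\kappa/m\})$ full passes to guarantee it.

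Two features of the construction limit its scope. First, the losses are quadratic, so they do not have the globally bounded gradients assumed in [15]. Second, their Hessians have high rank. Losses of a single linear prediction live in a space of dimension at most $m$, and our lower bound makes no claim about that subclass.

## 3 Conclusion

In the worst case over dimensions, unlimited use of a prefix is worth no more, up to constant factors in the number of passes, than dividing its examples evenly among the passes. For quadratics, reuse starts to help when $\ln d$ falls below both $s$ and $T$. The factor $\sqrt{\ln d}$ that matrix concentration then produces is necessary for every algorithm in our model, once $d\ge C_0T^3$. Appendix C shows that the same rare directions also slow down fixed mini-batches.

Two questions remain. For non-quadratic losses in moderate dimension, we do not know whether (5) can be attained without further logarithmic factors. Also, our lower bounds rely on the examples outside memory being averaged before the algorithm sees them. They do not determine the best rate for methods that update after each example of a sequential pass.

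## A Polynomials under an Exponential Weight

The first half of the proof is a weighted Bernstein–Walsh inequality, of the kind treated in [11]. Weighted polynomial problems also appear in the average-case analysis of gradient methods [9]. There the weight is an assumed spectral density, while here it is the probability that the prefix misses a direction.

**Proof (of Lemma 1):** On real polynomials of degree at most $n$, use the norm

$$\|P\|=\max_{0\le x\le a}e^{-\gamma x/2}|P(x)|.$$

For complex $z$, put

$$x(z)=-\frac{a(1-z)^2}{4z},\qquad F(z)=z^nP(x(z))\,e^{-\gamma a(1-z)/4}.$$

The singularity of $F$ at zero is removable, so $F$ is entire. On $|z|=1$ we have $x(z)=\frac a2(1-\operatorname{Re}z)\in[0,a]$, and therefore

$$|F(z)|=e^{-\gamma x(z)/2}|P(x(z))|\le\|P\|.$$

By the maximum principle, $|F|\le\|P\|$ throughout the unit disk.

Choose $\tau>0$ with $\sinh(\tau/2)=1/\sqrt{\kappa a}$. Then $x(e^{-\tau})=-1/\kappa$ and $e^{\tau/2}\le1+2/\sqrt{\kappa a}$. Since $1-e^{-\tau}\le\tau$,

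$$|P(-1/\kappa)|\le e^{(n+\gamma a/4)\tau}\|P\|\le\Lambda\|P\|,\qquad\text{where }\Lambda=\Big(1+\frac2{\sqrt{\kappa a}}\Big)^{2n+\gamma a/2}. \tag{12}$$

Thus the functional $P\mapsto P(-1/\kappa)/\Lambda$ lies in the unit ball of the dual norm. That ball is the convex hull of the compact set of functionals $P\mapsto\pm e^{-\gamma x/2}P(x)$, for $x\in[0,a]$. The space has dimension $n+1$, so Carathéodory's theorem gives at most $n+2$ nodes, weights and signs $\sigma_t$ with

$$\frac{P(-1/\kappa)}\Lambda=\sum_t\sigma_t\nu_te^{-\gamma x_t/2}P(x_t)\qquad\text{for all }P.$$

Squaring and applying Cauchy–Schwarz proves (3). ■

## B The Upper Bounds

**Proof (of Lemma 5):** Write $\Delta(u)=f(u)-f(w^*)$. The parameters satisfy

$$2\kappa\theta\eta=1-\theta=\frac1{1+r},\qquad\frac\theta\eta=h(1-\theta).$$

Consider one inner step from $z$ to $z^+$, so that $y_t=y+\theta(z^+-z)$. The point $z^+$ minimizes the quadratic $\langle g,u\rangle+\frac12\|u\|^2+\frac1{2\eta}\|u-z\|^2$. Hence

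$$\langle g,z^+-z\rangle+\tfrac12\|z^+\|^2+\tfrac1{2\eta}\|z^+-z\|^2=\langle g,w^*-z\rangle+\tfrac12\|w^*\|^2+\Gamma, \tag{13}$$

where $\Gamma=\frac1{2\eta}\big(\|z-w^*\|^2-(1+\eta)\|z^+-w^*\|^2\big)$.

Smoothness of $\bar L$ and convexity of the regularizer give

$$f(y_t)\le\bar L(y)+\theta\langle\nabla\bar L(y),z^+-z\rangle+\tfrac{\kappa\theta^2}2\|z^+-z\|^2+\tfrac\theta2\|z^+\|^2+\tfrac{1-\theta}2\|w\|^2.$$

Put $e=\nabla\bar L(y)-g$. Using $\langle e,z^+-z\rangle\le\eta\|e\|^2+\frac1{4\eta}\|z^+-z\|^2$, then $\frac{\kappa\theta}2\le\frac1{4\eta}$, and then (13), we get

$$f(y_t)\le\bar L(y)+\theta\langle g,w^*-z\rangle+\tfrac\theta2\|w^*\|^2+\tfrac{1-\theta}2\|w\|^2+\theta\eta\|e\|^2+\theta\Gamma. \tag{14}$$

Let $\mathcal D=\bar L(w)-\bar L(y)-\langle\nabla\bar L(y),w-y\rangle$. Given the past, $g$ is unbiased. Each $L_i$ is convex and $\kappa$-smooth, so

$$\mathbf E\|e\|^2\le\frac1m\sum_i\|\nabla L_i(y)-\nabla L_i(w)\|^2\le2\kappa\mathcal D.$$

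Both facts also hold for the exact gradient. Since $\theta(w^*-z)=\theta(w^*-y)+(1-\theta)(w-y)$, convexity gives

$$\bar L(y)+\theta\langle\nabla\bar L(y),w^*-z\rangle\le\theta\bar L(w^*)+(1-\theta)\big(\bar L(w)-\mathcal D\big).$$

The terms in $\mathcal D$ cancel in the conditional expectation of (14), leaving

$$\mathbf E\,\Delta(y_t)\le(1-\theta)\Delta(w)+\theta\,\mathbf E\,\Gamma.$$

Multiply by $(1+\eta)^t$ and sum over the epoch. The terms in $\Gamma$ telescope. Let $Z=\sum_{t<h}(1+\eta)^t\ge h$, and let $(w,z)$ and $(w',z')$ be the states before and after the epoch. By convexity of $\Delta$,

$$\mathbf E\Big[Z\Delta(w')+\tfrac\theta{2\eta}(1+\eta)^h\|z'-w^*\|^2\Big]\le(1-\theta)Z\Delta(w)+\tfrac\theta{2\eta}\|z-w^*\|^2. \tag{15}$$

Call the right side $\Phi(w,z)$. Since $(1+\eta)^h\ge1+r$, the left side is at least $(1+r)\,\mathbf E\,\Phi(w',z')$. Finally, $\frac12\|w^*\|^2\le\Delta(0)$ gives $\Phi(0,0)\le2(1-\theta)Z\Delta(0)$. Iterating (15) proves the lemma. ■

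For Lemma 6 we use two standard facts.

- *Matrix Bernstein* [13]. If $X_1,\dots,X_s$ are independent, centered, symmetric $d\times d$ matrices with $\|X_j\|\le\alpha$ and $\|\sum_j\mathbf EX_j^2\|\le\sigma^2$, then
$$\Pr\Big(\Big\|\sum_jX_j\Big\|\ge u\Big)\le2d\exp\Big(-\frac{u^2/2}{\sigma^2+\alpha u/3}\Big).$$
- *Chebyshev iteration* [10, Chapter 12]. Suppose a quadratic has Hessian $A\succ0$, and a known matrix $\hat A$ satisfies $c_1A\preceq\hat A\preceq c_2A$ for known $0<c_1<c_2$. With $K=c_2/c_1$, preconditioned Chebyshev iteration reaches relative error $4\big(\frac{\sqrt K-1}{\sqrt K+1}\big)^{2T}$ using $T$ gradients.

**Proof (of Lemma 6):** Let $A=\nabla^2f\succeq I$, and let $H_1,\dots,H_s$ be the Hessians of the sampled losses. Put

$$\beta=\frac{24\kappa\ln d}s,\qquad\delta=\frac12\sqrt{\frac\beta{1+\beta}},\qquad\hat A=(1+\beta)I+\frac1s\sum_jH_j.$$

The matrices $Y_j=(A+\beta I)^{-1/2}H_j(A+\beta I)^{-1/2}$ satisfy $0\preceq Y_j\preceq\alpha I$ with $\alpha=\kappa/(1+\beta)$, and $\mathbf EY_j\preceq I$. Hence $\mathbf EY_j^2\preceq\alpha I$.

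Apply matrix Bernstein to $Y_j-\mathbf EY_j$, with $\sigma^2=s\alpha$ and $u=s\delta$. The failure probability is at most $2d\,e^{-s\delta^2/(3\alpha)}=2/d\le1/3$. Outside that event, $\hat A$ lies between $(1-\delta)(A+\beta I)$ and $(1+\delta)(A+\beta I)$, so

$$(1-\delta)A\preceq\hat A\preceq(1+\delta)(1+\beta)A.$$

As $\delta\le1/2$, we have $\sqrt K\le(1+2\delta)\sqrt{1+\beta}\le1+2\sqrt\beta$. Therefore $\frac{\sqrt K+1}{\sqrt K-1}\ge1+1/\sqrt\beta$, which gives the claim. ■

## C Mini-Batches Fixed by One Shuffle

To avoid disk seeks, Appendix C of [15] cuts the shuffled data into fixed mini-batches, and leaves open how much the averaging within them gains. We show that on sufficiently ill-conditioned, high-dimensional problems it gains only a constant factor.

Let $m=Nb$ with $N\ge2$, and split the shuffled list into $N$ consecutive blocks of size $b$. A **fixed mini-batch method with $T$ passes** is a randomized algorithm that makes at most $TN$ requests, each for the value and gradient of $f_B$ on one block $B$. It may choose both blocks and points adaptively. In this appendix, put

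$$k=\min\Big\{b,\ \frac{T}{\ln(2N)},\ \frac{\ln d}{\ln(2N)}\Big\},\qquad\rho=\sqrt{\frac m{k\kappa}}.$$

**Theorem 7** *Let $T\ge1$ be an integer and $d\ge C_0(NT)^3$. For every fixed mini-batch method with $T$ passes there is a dataset of convex quadratic losses on which, with probability at least $1/2$,*

$$\operatorname{err}(\hat w)\ge\tfrac18(1+4\rho)^{-9T}.$$

*Consequently, let $\epsilon\le1/64$ and $\ell=\ln(1/\epsilon)$, and suppose that*

$$\kappa\ge mb\ln^2(2N),\qquad d\ge\max\{(2N)^b,\ C_0(N\ell\sqrt\kappa)^3\}.$$

*Then $\Theta(\ell\sqrt{b\kappa/m})$ passes are necessary and sufficient to guarantee error at most $\epsilon$ with probability $2/3$ on smooth convex losses.*

**Proof:** Use the datasets (6) with

$$n=2T,\qquad a=\frac k{4m},\qquad\gamma=m\ln(2N),\qquad R=\lceil8Nd^{1/4}\ln d\rceil.$$

Again $\gamma a\le\frac14\min\{T,\ln d\}$. Take the least $D$ allowed by Lemma 4 with $s=0$ and $Q=NT$. Since $NT\le d^{1/3}$, we have $MD=O(d^{11/12}\ln d)$, which is at most $d$ when $C_0$ is large enough.

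Fix a block $B$ and a node $t$, and put $j=\lfloor mx_t\rfloor\le b/4$. A cell of this node has $I_c\subseteq B$ with probability

$$\pi_t=\prod_{i=0}^j\frac{b-i}{m-i}\ge\frac1N(2N)^{-j}\ge\frac1Ne^{-\gamma x_t}\ge\frac1Nd^{-1/4}.$$

By the Chernoff bound, fewer than $R\pi_t/2$ cells do so with probability at most $1/d$. There are at most $N(2T+2)\le d/4$ pairs of a block and a node. So with probability at least $1/2$, every pair has at least $R\pi_t/2$ such cells and the conclusion of Lemma 4 holds.

At least $N/2$ blocks are queried at most $2T$ times. By (8) and Lemma 1, the cells inside each such block $B$ contribute at least

$$\frac14\sum_t\nu_t\pi_tP_B(x_t)^2\ge\frac1{4N}(1+4\rho)^{-9T}$$

to (7). Different blocks contain different cells, so these contributions add. Averaging over datasets, as in Theorem 2, proves the first claim.

For the lower bound in the second claim, we may assume $T\le\ell\sqrt\kappa$. Success then requires $T\rho\ge\ell/72$. As $\ln d\ge b\ln(2N)$, this gives

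$$T=\Omega\Big(\min\Big\{\ell\sqrt{\frac{b\kappa}m},\ \frac{\ell^2\kappa}{m\ln(2N)}\Big\}\Big),$$

and the assumption on $\kappa$ makes the first term the smaller.

For the upper bound, treat the $N$ block averages as $N$ losses and run Algorithm 1 with $h=N$. Each epoch makes $3N$ requests. By Lemma 5 and Markov's inequality, $O(\ell\sqrt{\kappa/N})=O(\ell\sqrt{b\kappa/m})$ epochs suffice. ■

This upper bound holds for every partition, so in this regime the shuffle improves the worst case by at most a constant factor. With freshly drawn mini-batches of size $b$, Katyusha reaches expected relative error $\epsilon$ using $O((m+\sqrt{m\kappa}+b\sqrt\kappa)\ell)$ example gradients [1, Section 5]. For $b\le\sqrt m$ and $\kappa\ge m$, this is $O(\ell\sqrt{\kappa/m})$ passes. Under the conditions of Theorem 7, and for $b\le\sqrt m$, fixing the mini-batches therefore costs every algorithm a factor of $\Omega(\sqrt b)$.
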